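# A Short Proof of the Asymptotic Relative Efficiency of Truncated Rank-Based Tests for Two-Part Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microbiome abundance data often contain many zeros, and rank-based tests can gain power when part of these zeros is removed before ranking. Wang, Chen and Li derived the asymptotic relative efficiency of such truncated Wilcoxon and Kruskal–Wallis tests under a two-part model. We give a short and elementary proof of their results. Up to a small deterministic error, the standard and the truncated statistics are averages of the same pairwise score, and they differ only in the weight given to pairs that involve a zero. The data-dependent weight can be replaced by a constant, after which one expansion supplies every moment that is needed. The proof uses no conditional variance calculation, normal approximation or concentration inequality. It also removes the restriction on the ratio of the two sample sizes, and extends the multi-group formula to unequal sample sizes with an error of order $N^{-1/2}$.

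**Keywords and phrases:** Asymptotic relative efficiency; Excessive zeros; Two-part model; Truncation; U-statistic.

## 1. Introduction

Sequencing studies of the human microbiome record the relative abundance of each bacterial taxon in each subject. Many taxa are undetected in a large share of the subjects, and their positive abundances are skewed. Such data are naturally described by a two-part model, with a point mass at zero and an unspecified distribution for the positive values (Lachenbruch, 1976, 2001). Groups are often compared by the Wilcoxon or Kruskal–Wallis test, whose behavior with ties at the origin was studied by Sugiura (1963, 1964).

When zeros are frequent, these tests can have little power. Follmann, Fay and Proschan (2009) and Hallstrom (2010) proposed discarding zeros from both groups before making the comparison. Wang, Chen and Li (2023), hereafter WCL, developed truncated tests for unequal sample sizes and for several groups. Their main theorem gives the asymptotic relative efficiency (ARE) of the truncated Wilcoxon test, and a second theorem treats $K$ groups of equal size. Wei et al. (2025) obtained the corresponding two-group efficiency under local alternatives.

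The difficulty is that the amount of truncation depends on the largest observed proportion of non-zero values. Both WCL and Wei et al. start from the conditional mean and variance given these proportions. WCL then evaluate two moments involving the maximum from a bivariate normal limit, compute the mean under the alternative, and bound the variance under the alternative by McDiarmid's inequality. The $K$-group result requires another series of moment calculations.

In this paper, we approximate the statistic itself in mean square before computing any of its moments. What remains is a U-statistic with a bounded, non-random kernel. One lemma then covers both tests, both hypotheses and any number of groups.

The ingredients have earlier sources. The pairwise form of a rank-sum is due to Mann and Whitney (1947), and the projection is that of Hoeffding (1948). The separation of the truncated statistic into a non-zero part and a difference of proportions appears in the supplement of WCL, who also center the maximum within their $K$-group moment calculations. Replacing an estimated parameter in a U-statistic by its limit is a familiar device (Randles, 1982). Our contribution is to combine these ideas so that the separate moment calculations become unnecessary. All the facts we use about these statistics are proved in the Supplementary Materials. Results of WCL are numbered as in their arXiv version.

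## 2. The truncated Wilcoxon rank-sum test for data with excessive zeros

### 2.1. The test statistics

Consider independent observations from the two-part model

$$
x(i)\sim(1-\theta_1)\delta_0+\theta_1 f,\qquad y(j)\sim(1-\theta_2)\delta_0+\theta_2 g,\qquad i\le N_1,\ j\le N_2, \tag{1}
$$

where $f$ and $g$ are fixed distributions on $(0,\infty)$. Put

$$
N=\min(N_1,N_2),\quad \theta=\frac{\theta_1+\theta_2}{2},\quad \theta_m=\max(\theta_1,\theta_2),\quad \triangle\theta=\theta_2-\theta_1 .
$$

For independent $x\sim f$ and $y\sim g$, let

$$
\Delta_{f,g}=P(x<y)+\tfrac12P(x=y)-\tfrac12=\tfrac12\,\mathrm E\,\mathrm{sgn}(y-x).
$$

As in WCL, the null hypothesis is that both groups follow $(1-\theta)\delta_0+\theta f_0$, where $f_0$ is continuous. We write $\mathrm{Var}$ for the null variance and $\mathrm E_1$ for the expectation under (1).

Let $n_k$ be the number of non-zero observations in group $k$, and let $p_k=n_k/N_k$, $\bar p=(p_1+p_2)/2$ and $p=\max(p_1,p_2)$. Truncation retains the $\tilde N_k=\lfloor pN_k\rfloor$ largest observations of group $k$. Ranks are assigned in decreasing order of the values, with average ranks for ties. Let $R$ and $r$ be the rank-sums of group 1 in the full and the truncated data. Define

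$$
S=R-\frac{N_1+N_2+1}{2}N_1,\qquad s=r-\frac{\lfloor p(N_1+N_2)\rfloor+1}{2}\tilde N_1-I,
$$

where $I=\bar p(1-\bar p)(N_2-N_1)/4$. The two test statistics and their relative efficiency, as defined by WCL, are

$$
T_W=\frac{S^2}{\mathrm{Var}[S]},\qquad T_{tW}=\frac{s^2}{\mathrm{Var}[s]},\qquad RE(T_{tW},T_W)=\frac{\mathrm E_1[T_{tW}]}{\mathrm E_1[T_W]} .
$$

We also write $s^0$ for the statistic $S$ computed from the non-zero observations alone.

### 2.2. A common representation of the two statistics

For $0\le t\le1$, give weight $t$ to every comparison that involves a zero:

$$
h_t(x,y)=\begin{cases}\tfrac12\,\mathrm{sgn}(y-x), & x>0\text{ and }y>0,\\[2pt] \tfrac t2\,\mathrm{sgn}(y-x), & \text{otherwise,}\end{cases}
\qquad
V_t=\frac1{N_1N_2}\sum_{i,j}h_t\{x(i),y(j)\}.
$$

The kernel is antisymmetric and $|h_t|\le1/2$. Pairs that involve a zero contribute $t\{(1-p_1)p_2-p_1(1-p_2)\}/2$ to $V_t$, so

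$$
V_t=V_0+t(p_2-p_1)/2. \tag{2}
$$

The first lemma shows that truncation amounts to changing the weight from $1$ to $p$.

**Lemma 1.** *For every data set,*

$$
\frac{S}{N_1N_2}=V_1,\qquad \left|\frac{s}{N_1N_2}-V_p\right|\le\frac1N .
$$

Write $\|Z\|_a=(\mathrm E|Z|^a)^{1/a}$, and let $O_2(b)$ denote a random variable $Z$ with $\|Z\|_2=O(b)$. Define

$$
\mu_t=\theta_1\theta_2\Delta_{f,g}+\frac{t\,\triangle\theta}{2},\qquad \sigma_t^2=\frac{\theta^3}{12}+\frac{t^2\theta(1-\theta)}{4}. \tag{3}
$$

The second lemma allows the weight to depend on the data.

**Lemma 2.** *Let $t\in[0,1]$ be a constant, and let $\hat t\in[0,1]$ be any random variable with $\|\hat t-t\|_4=O(N^{-1/2})$.*

*(a) Under model (1), $V_{\hat t}=\mu_t+O_2(N^{-1/2})$.*

*(b) Under the null hypothesis,*

$$
V_{\hat t}=\bar\psi_{t,1}-\bar\psi_{t,2}+O_2(N^{-1}),
$$

*where $\bar\psi_{t,k}$ is the average over group $k$ of a bounded function $\psi_t$ of one observation. This function depends only on $t$ and the null distribution, and it has mean $0$ and variance $\sigma_t^2$.*

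The reason is visible in (2). The error in the weight is multiplied by $p_2-p_1$, which is itself small under the null hypothesis. The joint distribution of the two factors is never needed.

### 2.3. Asymptotic relative efficiency of $T_{tW}$ and $T_W$

The two lemmas show that the efficiency is the ratio of the values of $\mu^2/\sigma^2$ for the two tests. This gives Theorem 1 of WCL.

**Theorem 1.** *Assume model (1) with $\mu_1\ne0$. As $N=\min(N_1,N_2)\to\infty$,*

$$
RE(T_{tW},T_W)=\frac1{\theta^2}\,\frac{1-\theta+\theta^2/3}{1-\theta+1/3}
\left(\frac{\theta_1\theta_2\Delta_{f,g}+\triangle\theta\,\theta_m/2}{\theta_1\theta_2\Delta_{f,g}+\triangle\theta/2}\right)^2+O(N^{-1/2}). \tag{4}
$$

*In addition, $\mathrm E_1(s^0\mid n_1,n_2)=n_1n_2\Delta_{f,g}$, and*

$$
\mathrm E_1(s\mid n_1,n_2)=n_1n_2\Delta_{f,g}+\frac{\tilde N_1n_2-\tilde N_2n_1}{2}-I. \tag{5}
$$

The condition $\mu_1\ne0$ only says that the denominator in (4) is non-zero. The assumption $c\le N_1/N_2\le C$ of WCL is not required.

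WCL state the identity for $s^0$ with the symbol $s$. It cannot hold for $s$ itself: when $N_1=N_2$, (5) has the additional term $\max(n_1,n_2)(n_2-n_1)/2$. This term is present in their proof, so the discrepancy is one of notation and does not affect (4).

## 3. The truncated Kruskal–Wallis test for $K$-group comparison

### 3.1. The test statistics

Fix $K\ge2$. Suppose that group $k$ consists of $N_k$ observations from $(1-\theta_k)\delta_0+\theta_kf_k$, all observations being independent. Under the null hypothesis, every group follows $(1-\theta)\delta_0+\theta f_0$, with $f_0$ continuous and $\theta\in(0,1]$ fixed, for example at the average of the $\theta_k$. Let

$$
M=\sum_kN_k,\quad w_k=\frac{N_k}{M},\quad N=\min_kN_k,\quad p=\max_kp_k,\quad \theta_m=\max_k\theta_k .
$$

Again retain the $\tilde N_k=\lfloor pN_k\rfloor$ largest observations of group $k$. Let $R_j$ and $r_j$ be the rank-sums of group $j$ in the full and the truncated data, and put

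$$
S_j=R_j-\frac{M+1}{2}N_j,\qquad s_j=r_j-\frac{\lfloor pM\rfloor+1}{2}\tilde N_j .
$$

For $1\le i\le K-1$, the contrasts of WCL are

$$
Y_i=\sum_{j\le i}(N_{i+1}S_j-N_jS_{i+1}),\qquad U_i=\sum_{j\le i}(N_{i+1}s_j-N_js_{i+1}).
$$

As in their definition of relative efficiency, we standardize by the exact null variances:

$$
T_{KW}=\sum_{i=1}^{K-1}\frac{Y_i^2}{\mathrm{Var}[Y_i]},\qquad T_{tKW}=\sum_{i=1}^{K-1}\frac{U_i^2}{\mathrm{Var}[U_i]},\qquad RE(T_{tKW},T_{KW})=\frac{\mathrm E_1[T_{tKW}]}{\mathrm E_1[T_{KW}]}.
$$

For equal sample sizes, these contrasts are constant multiples of those in Section 3 of WCL, so the test statistics are the same.

### 3.2. Asymptotic relative efficiency of $T_{tKW}$ and $T_{KW}$

Let $\Delta_{j,k}=\Delta_{f_j,f_k}$, and define

$$
\nu_j(t)=\sum_kw_k\left\{\theta_j\theta_k\Delta_{j,k}+\frac{t(\theta_k-\theta_j)}2\right\},\qquad Q(t)=\sum_jw_j\,\nu_j(t)^2 .
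$$

**Theorem 2.** *Suppose that $N\to\infty$, that $M/N$ is bounded, and that $Q(1)$ is bounded away from zero. Then*

$$
RE(T_{tKW},T_{KW})=\frac1{\theta^2}\,\frac{1-\theta+\theta^2/3}{1-\theta+1/3}\,\frac{Q(\theta_m)}{Q(1)}+O(N^{-1/2}). \tag{6}
$$

*When the sample sizes are equal,*

$$
Q(t)=\frac1{K^3}\sum_{i=1}^{K-1}\frac{\bigl\{A_i+Kt\,(i\theta_{i+1}-\sum_{j\le i}\theta_j)/2\bigr\}^2}{i(i+1)}, \tag{7}
$$

*where $A_i=\sum_{j\le i}\sum_k\theta_j\theta_k\Delta_{j,k}-i\theta_{i+1}\sum_k\theta_k\Delta_{i+1,k}$.*

For equal sample sizes, $Q(1)$ is a constant and the assumption is simply that the denominator is non-zero. Equations (6) and (7) then give Theorem 2 of WCL, with their $o(1)$ improved to $O(N^{-1/2})$. Their statement writes $(\sum_{j\le i}\theta_j+i\theta_{i+1})^2\Delta_i$ in place of $A_i$. The symbol $\Delta_i$ is not defined there, and $A_i$ is the expression given by their Lemma 3.

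## 4. Discussion

The representation by $V_t$ explains where the efficiency formulas come from. The null variance in (3) has one term from the ordering of the positive values and one from the pattern of zeros. Truncation leaves the first unchanged and multiplies the second by $\theta^2$. In the mean, it leaves the effect of the positive values unchanged and multiplies the effect of $\triangle\theta$ by $\theta_m$. Formula (4) compares the reduction in noise with this change in signal.

The results have the same scope as those of WCL in two respects. First, the efficiency is a ratio of expected test statistics at a fixed alternative. The local efficiency of Wei et al. (2025) agrees with the limit of the main term of (4) as the alternative approaches the null along a fixed direction. Second, the constant $1/12$ in (3) relies on continuity of $f_0$. No continuity is needed under the alternative.

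# Supplementary Materials

## Appendix A: Basic properties

**Property 1.** In a pooled sample of size $L$, the rank-sum of a group of size $l$, minus $l(L+1)/2$, equals $\frac12\sum\mathrm{sgn}(y-x)$. The sum is over $x$ in the group and $y$ outside it.

*Proof.* The rank of $x$ is $(L+1)/2+\frac12\sum_y\mathrm{sgn}(y-x)$, with $y$ running over the pooled sample. On summing over the group, the within-group terms cancel. ∎

**Property 2.** $\|p_k-\theta_k\|_4=O(N_k^{-1/2})$ and $\|p-\theta_m\|_4=O(N^{-1/2})$.

*Proof.* Expand $(n_k-N_k\theta_k)^4$ in centered indicators. Only products in which no index occurs exactly once can have a non-zero mean. There are at most $3N_k^2$ of them, each bounded by $1$. The second claim follows from $|p-\theta_m|\le\sum_k|p_k-\theta_k|$. ∎

## Appendix B: Proof of Lemma 1

Property 1 gives $S=N_1N_2V_1$ and $s^0=N_1N_2V_0$.

Let $D$ be the sum of $\frac12\mathrm{sgn}(y-x)$ over the retained pairs, with $x$ from group 1 and $y$ from group 2. Group $k$ retains its $n_k$ positive values and $\tilde N_k-n_k$ zeros. Hence

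$$
D=s^0+\frac{(\tilde N_1-n_1)n_2-n_1(\tilde N_2-n_2)}2=s^0+\frac{\tilde N_1n_2-\tilde N_2n_1}{2}. \tag{8}
$$

By (2), replacing each $\tilde N_k$ by $pN_k$ turns the right side into $N_1N_2V_p$. Since $0\le pN_k-\tilde N_k<1$,

$$
|D-N_1N_2V_p|\le\max(N_1,N_2)/2. \tag{9}
$$

One of $pN_1$ and $pN_2$ is an integer, so $\lfloor p(N_1+N_2)\rfloor=\tilde N_1+\tilde N_2$. Property 1 therefore gives $s=D-I$. As $|I|\le\max(N_1,N_2)/16$, the lemma follows from (9) on dividing by $N_1N_2$. ∎

## Appendix C: Proof of Lemma 2

By (2) and the Cauchy–Schwarz inequality,

$$
\|V_{\hat t}-V_t\|_2\le\tfrac12\|\hat t-t\|_4\,\|p_2-p_1\|_4 .
$$

The last factor is always at most $1$, and under the null hypothesis it is $O(N^{-1/2})$ by Property 2. It is therefore enough to prove both parts for $\hat t=t$.

(a) By (2), the mean of $V_t$ is $\mu_t$. Each of its $N_1N_2$ summands is bounded by $1/2$ and shares an observation with fewer than $N_1+N_2$ summands. All other covariances vanish, so

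$$
\|V_t-\mu_t\|_2^2\le\frac{N_1+N_2}{4N_1N_2}\le\frac1{2N}.
$$

(b) Let $\psi_t(x)=\mathrm E\,h_t(x,y)$, where $y$ has the null distribution. With $F_0$ the distribution function of $f_0$,

$$
\psi_t(0)=\frac{t\theta}2,\qquad \psi_t(x)=\theta\left\{\frac12-F_0(x)\right\}-\frac{t(1-\theta)}2\quad(x>0).
$$

Given $x>0$, the variable $F_0(x)$ is uniform on $(0,1)$. Thus $\psi_t$ has mean $0$ and variance

$$
(1-\theta)\frac{t^2\theta^2}4+\theta\left\{\frac{\theta^2}{12}+\frac{t^2(1-\theta)^2}4\right\}=\sigma_t^2 .
$$

By antisymmetry, $\rho(x,y)=h_t(x,y)-\psi_t(x)+\psi_t(y)$ has conditional mean zero given either argument. The $N_1N_2$ variables $\rho\{x(i),y(j)\}$ are therefore uncorrelated, and each is bounded by $3/2$. Their average is $V_t-\bar\psi_{t,1}+\bar\psi_{t,2}$, whose $L^2$ norm is at most $\frac32(N_1N_2)^{-1/2}\le 3/(2N)$. ∎

## Appendix D: Proof of Theorem 1

Let $d=1/N_1+1/N_2$, so that $1/N\le d\le2/N$. The condition $\mu_1\neq0$ implies $\theta>0$, and hence $\sigma_t>0$ for every $t$.

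By Property 2, Lemma 2 applies to $\hat t=p$, with $t=\theta_m$ under the alternative and $t=\theta$ under the null hypothesis. Combine it with Lemma 1 and the triangle inequality, which holds for both the $L^2$ norm and the standard deviation. This gives

$$
\frac{(\mathrm E_1[s^2])^{1/2}}{N_1N_2}=|\mu_{\theta_m}|+O(N^{-1/2}),\qquad
\frac{(\mathrm{Var}[s])^{1/2}}{N_1N_2}=\sigma_\theta\,d^{1/2}+O(N^{-1}).
$$

Squaring the ratio, and repeating the argument for $S$ with $\hat t=t=1$, we obtain

$$
d\,\mathrm E_1[T_{tW}]=\frac{\mu_{\theta_m}^2}{\sigma_\theta^2}+O(N^{-1/2}),\qquad
d\,\mathrm E_1[T_W]=\frac{\mu_1^2}{\sigma_1^2}+O(N^{-1/2}).
$$

Since $4\sigma_\theta^2=\theta^3(1-\theta+1/3)$ and $4\sigma_1^2=\theta(1-\theta+\theta^2/3)$, division gives (4).

Given the positions of the zeros, $s^0$ is a sum of $n_1n_2$ terms with mean $\Delta_{f,g}$. This proves the identity for $s^0$, and (5) follows from (8) and $s=D-I$. ∎

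## Appendix E: Proof of Theorem 2

Let $V_t^{jk}$ be the statistic $V_t$ for groups $j$ and $k$, with $V_t^{jj}=0$. The derivation of (9) only requires $\max(p_1,p_2)\le p\le1$, so it applies to every pair of groups. Also $0\le\lfloor pM\rfloor-\sum_k\tilde N_k<K$. Property 1 then gives

$$
z_j:=\frac{s_j}{MN_j}=\sum_kw_kV_p^{jk}+O(N^{-1}),\qquad \frac{S_j}{MN_j}=\sum_kw_kV_1^{jk},
$$

with a deterministic bound on the remainder. By Property 2 and Lemma 2,

$$
z_j=\begin{cases}\nu_j(\theta_m)+O_2(N^{-1/2}) & \text{under the alternative,}\\[2pt] \bar\psi_{\theta,j}-\sum_kw_k\bar\psi_{\theta,k}+O_2(N^{-1}) & \text{under the null hypothesis.}\end{cases}
$$

Put

$$
M_i=\sum_{j\le i}N_j,\qquad d_i=\frac1{M_i}+\frac1{N_{i+1}},\qquad L_i(z)=\frac1{M_i}\sum_{j\le i}N_jz_j-z_{i+1},
$$

so that $U_i=MM_iN_{i+1}L_i(z)$. The contrast $L_i$ removes the common term $\sum_kw_k\bar\psi_{\theta,k}$. Under the null hypothesis, $L_i(z)$ is thus within $O_2(N^{-1})$ of the difference of two independent averages of $\psi_\theta$, over $M_i$ and $N_{i+1}$ observations. This difference has variance $\sigma_\theta^2d_i$. Since $d_i$ is of exact order $1/N$, the triangle inequality gives, as in Appendix D,

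$$
\frac{\mathrm E_1[T_{tKW}]}M=\frac1{\sigma_\theta^2}\sum_{i=1}^{K-1}\frac{L_i\{\nu(\theta_m)\}^2}{Md_i}+O(N^{-1/2}). \tag{10}
$$

The same formula holds for $T_{KW}$, with $\sigma_1$ and $\nu(1)$.

It remains to evaluate the sum. For $\nu=\nu(t)$ and $B_i=\sum_{j\le i}N_j\nu_j$, we have

$$
\frac{L_i(\nu)^2}{d_i}=\frac{B_i^2}{M_i}+N_{i+1}\nu_{i+1}^2-\frac{B_{i+1}^2}{M_{i+1}} .
$$

This telescopes, and $B_K=0$ because $\Delta_{j,k}=-\Delta_{k,j}$. Hence

$$
\sum_{i=1}^{K-1}\frac{L_i\{\nu(t)\}^2}{Md_i}=Q(t). \tag{11}
$$

Dividing (10) by its counterpart for $T_{KW}$ proves (6).

For equal sample sizes, $Md_i=K(i+1)/i$ and

$$
iK\,L_i\{\nu(t)\}=A_i+\frac{Kt}{2}\Bigl(i\theta_{i+1}-\sum_{j\le i}\theta_j\Bigr),
$$

so (11) becomes (7). ∎
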